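# Reading Costs of Sparse Product Pure Exploration at Every Query Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many noisy readings does a sparse product decision need when the number of blocks and the query width are unrelated to the sparsity? There are $K$ blocks with $m$ nonbaseline labels each, at most $s$ blocks have effects, and a query tests at most $b$ blocks. Peng and Yang found the $B$-batch minimax order $(Km/b)\chi U_B$ for $K=s^2$, $b\le s$ and $m=s^{\Theta(1)}$, where $\chi\ge1$ is the noise scale and $U_B$ is their batch factor. We allow every $K$ and $b$. For failure probability $\delta$, let $\ell=\min\{\log(eK/s),\log(s/\delta)\}$ and assume $m\ge\ell^{21}$. We give a $B$-batch algorithm whose reading count has order
$$sm+\frac{Km}{b}\left(\chi U_B+\frac{\ell}{\log(m+Km/(bs))}\right).$$
This order is optimal for one batch, and for every $B$ when $m\ge s^{\Omega(1)}$ or $\delta\le e^{-s}$. In these regimes we also determine the least number of settings at each feasible order of the reading budget. Outside the earlier benchmark, the two minimax costs need not be attainable together.

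## 1. Introduction

A wide query tests many labels, but it still returns one number. Widening it lowers the cost of averaging out noise and supplies no extra equations for the unknown effects. It also makes labels harder to separate: two opposite effects that are always tested together are invisible at any noise level.

Peng and Yang [1] introduced sparse product pure exploration and charged both for readings and for the individual settings within them. On the benchmark $K=s^2$, $b\le s$, $s^\nu\le m\le s^\zeta$, their main theorem gives the $B$-batch minimax costs
$$T_B^*=\Theta\big((Km/b)\chi U_B\big),\qquad C_B^*=\Theta(Km\chi U_B).$$
They also determine the setting cost in general dimensions. The accompanying upper and lower reading bounds differ by a factor $1+b/(\chi U_B)$.

We determine the reading cost without restricting $K$ or $b$ and without an upper bound on $m$. Under the conditions of Theorem 1,
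$$T_B^*=\Theta\left(sm+\frac{Km}{b}\chi U_B+\frac{Km}{b}\cdot\frac{\min\{\log(eK/s),\log(s/\delta)\}}{\log(m+Km/(bs))}\right).$$
The first term counts unknowns, the second pays for noise, and the third pays for separating labels. On the benchmark the second term dominates, and the theorem of [1] is recovered.

Both other terms matter elsewhere. At $K=s^2$ and $m=s$, the cost is $\Theta(s^2+s^3\chi U_B/b)$ for all $b\le K$. Width therefore helps until $b$ has order $s\chi U_B$, and no further.

Next take $K=s^2$, $b=s$, $\chi=1$ and $\delta=e^{-s}$. The cost is $\Theta(sm(U_B+\log s/\log m))$, so the earlier formula cannot hold for all $B$ when $m=s^{o(1)}$. At $m=\lceil\log^{21}(es)\rceil$ and large $B$, either $O(Km)$ settings or $s\log^{O(1)}s$ readings can be achieved. However, every algorithm with $O(Km)$ settings needs $s^{1+\Omega(1)}$ readings.

### 1.1 Related work

The closest work is [1], and we import its lower bound for the noise term. Its supplement also gives a scalar information bound of order $s\log m/\log(1+16\min(b,s)^2/\chi)$ and, at $b=K$, an algorithm with $O(m(s+\chi)\log(es/\delta))$ readings. We adapt several of its tools: rank elimination, a screen on sampled labels, a residual fit in a largest-rows norm, reconciliation of least-squares fits, and a coupling at the zero instance. Iterated logarithms for limited-round selection appear in Agarwal et al. [2]. Rejwan and Mansour [3] use Hadamard designs for sum feedback.

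Price [4] estimates a vector on a set known to the decoder by solving the small components of a sparse random hypergraph, and applies this to block-sparse recovery. We use that idea on the blocks found by the screen. Our guarantee must also hold on active blocks that are never identified. Medians of hashed rows come from Count-Sketch [5], and the $\ell_1$ stability of expanders from Berinde et al. [6]. Correcting a preliminary fit by averaging residuals is the principle of debiased regression [7].

Our separation bound builds on Katona's entropy argument for separating systems of small sets [8]. Its one-batch version follows the pattern of lower bounds for approximate membership [9] and one-way sparse disjointness [10, 11].

## 2. Model and performance criteria

We use the model of [1]. Each of $K$ blocks has a baseline label $0$ and labels $1,\dots,m$. A *cell* is a block–label pair. A query is an assignment $x$ with at most $b$ nonzero entries, and it returns
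$$\mu_0+\sum_i\theta_{i,x_i}+\xi,\qquad \theta_{i,0}=0.$$
The intercept and effects are unknown and unbounded. Effects vanish outside an unknown set $S$ of $s$ *active* blocks. Given the past and the plan of the current batch, $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The noise law may thus depend on queries that are planned but not yet made.

The learner outputs an unrestricted assignment $\hat x$. It is PAC if, on every instance, the loss $\sum_i(\max_a\theta_{i,a}-\theta_{i,\hat x_i})$ exceeds $\varepsilon$ with probability at most $\delta$. A $B$-batch algorithm fixes each of its at most $B$ batches before reading any of it. A query costs one reading, and one setting per nonzero entry. The separate minimax expected costs are $T_B^*$ and $C_B^*$.

Put $N=Km$, $n_b=N/b$, $h=\log(1/\delta)$, $\chi=\sigma^2s^2/\varepsilon^2$ and $H=\log(em)$. With $L_0(u)=u$ and $L_{j+1}(u)=\max\{1,\log L_j(u)\}$, define
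$$U_B=\max\{L_{B-1}(H),h/s\},\qquad \ell=\min\{\log(eK/s),h+\log s\},\qquad \Gamma=m+n_b/s.$$
Throughout, $2\le s\le K$, $1\le b\le K$, $m\ge2$, $\chi\ge1$ and $\delta\le1/16$. We rescale so that $\varepsilon=s$ and $\sigma^2=\chi$. The norm $\|v\|_{[k]}$ is the sum of the $k$ largest $|v_i|$. An undecorated $C$ is an absolute constant that may change between occurrences.

We use one result of [1] without proof.

**Fact A** ([1, Theorem 4]). *With absolute constants, $C_B^*=\Theta(N\chi U_B)$, and hence $T_B^*=\Omega(n_b\chi U_B)$. Some $B$-batch PAC algorithm uses $O(N+n_b\chi U_B)$ readings on every path.*

## 3. Main results

**Theorem 1 (Reading cost at every capacity).** *Suppose $m\ge\ell^{21}$. For $B\ge1$ put*
$$\mathcal T_B=sm+n_b\left(\chi U_B+\frac{\ell}{\log\Gamma}\right).$$

*(a) Some $B$-batch PAC algorithm uses $O(\mathcal T_B)$ readings on every path, with an absolute constant.*

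*(b) Fix $\rho\ge0$. If $B=1$ or $s\le h\Gamma^\rho$, then $T_B^*=\Theta(\mathcal T_B)$, with constants depending only on $\rho$.*

For fixed $\nu>0$, the condition $s\le h\Gamma^{1/\nu}$ follows from any one of $m\ge s^\nu$, $K/b\ge s^{1+\nu}$ and $h\ge s$. On the benchmark of [1] we have $sm\le n_b$, $\ell=O(\log\Gamma)$ and $H=\Theta(\log(es))$. There the algorithm uses at most $b\cdot O(\mathcal T_B)=O(N\chi U_B)$ settings, so it attains both orders of [1].

**Corollary 2 (Trading settings for readings).** *Under the hypotheses of Theorem 1(b), let $\bar T$ be at least a sufficiently large absolute multiple of $\mathcal T_B$. Among $B$-batch PAC algorithms with at most $\bar T$ expected readings on every instance, the minimax setting cost is*
$$\Theta\left(N\left(\chi U_B+\frac{\ell}{\log(\bar T/s)}\right)\right).$$
*The two minimax orders are therefore attainable together exactly when $\ell=O(\chi U_B\log(\mathcal T_B/s))$.*

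Section 4 proves the lower bounds. For the upper bound, the budget is generally too small to identify $S$, and most queries may meet several active blocks. Section 5 builds a one-batch estimator that is nevertheless accurate on any fixed $s$ cells. Section 6 turns it into a decision.

## 4. Where the new terms enter

Fix a $B$-batch PAC algorithm with at most $\bar T$ expected readings and $\bar C$ expected settings on every instance. Run it with $\mu_0=0$ and independent Gaussian noise. Its *seed* consists of its private randomness and the noise sequence. Given the seed, a run depends on $\theta$ only through the noiseless answers. We identify a query sequence with its zero-one matrix and write $\mathbf 1_c$ for the unit vector of a cell. In this section all cells are nonbaseline.

### 4.1 One reading per active cell

**Proposition 3.** $\bar T\ge(1-2\delta)sm$.

*Proof.* Fix $s$ blocks and number their cells $1,\dots,M$, where $M=sm$. Under a prior $P$, let the effects $\theta_c$ be independent and uniform on $[-2\lambda^c,-\lambda^c]$. Let $P_c$ be the translate of $P$ by $3\lambda^c\mathbf 1_c$. For $\lambda>\varepsilon$, choosing baseline in all these blocks is necessary for success under $P$ and is a failure under every $P_c$.

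Fix the seed. For a query sequence with $T\le M$ rows, let $A$ be its matrix on these $M$ cells. Let $E$ be the set of $\theta\in\mathbb R^M$ on which the algorithm makes exactly these queries and then chooses baseline in the $s$ blocks. This set is invariant under translation by $\ker A$.

Call $c$ hidden if column $c$ lies in the span of the later columns. At least $M-T$ cells are hidden. For such a cell, $\mathbf 1_c-v\in\ker A$ for some $v$ supported on later cells and independent of $\lambda$. The later effects have ranges of length at least $\lambda^{c+1}$, so
$$P_c(E)=P\{\theta+3\lambda^cv\in E\}=P(E)+o(1)\qquad(\lambda\to\infty),$$
uniformly in the seed. Sum over the finitely many query sequences and their hidden cells, and average over the seed. This gives
$$M\delta\ge\mathbb E_P\big[(M-T)_+;\ \text{baseline is chosen}\big]-o(1)\ge M(1-\delta)-\bar T-o(1).\qquad\square$$

### 4.2 The price of separating cells

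**Proposition 4.** *Under the hypotheses of Theorem 1(b), $\bar C=\Omega(N\ell/\log(\bar T/s))$.*

*Proof.* Fact A and Proposition 3 give $\bar C=\Omega(N)$, $\bar T/s\ge7/4$ and $\log(\bar T/s)=\Omega(\log\Gamma)$.

Let $A$ be the query matrix on the zero instance, a function of the seed. Let $1\le k\le s/2$, and let $X$ be a nonnegative integer vector, independent of the seed, with $\mathbb EX_c\le2k/N$ for all $c$. An integer variable $Y\ge0$ has entropy at most $k/\bar T+\mathbb EY\log(1+\bar T/k)$, by comparison with the geometric law of mean $k/\bar T$. Summing over rows gives
$$\mathrm{Ent}(AX\mid\text{seed})\le k+\frac{2k\bar C}{N}\log(1+\bar T/k)\le C\,\frac{k\bar C}{N}\log(\bar T/k).\tag{1}$$

*The case $s\le h\Gamma^\rho$.* Fix $v\ne0$ supported on at most $s$ blocks. If $Av=0$, the runs on $\lambda v$ and $-\lambda v$ coincide. For large $\lambda$ no output succeeds on both, so $\mathbb P\{Av=0\}\le2\delta$.

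Let $X$ and $X'$ be independent sums of the unit vectors of $k$ independent uniform cells. The collision probability of a discrete variable is at least the exponential of minus its entropy. Jensen's inequality therefore gives
$$\exp(-\mathrm{Ent}(AX\mid\text{seed}))\le\mathbb P\{AX=AX'\}\le2\delta+(k/N)^k.$$
Since $k/N\le1/4$ and $\log(N/k)\ge\ell$, (1) yields
$$\min\{h/k,\ell\}\le C(\bar C/N)\log(\bar T/k).\tag{2}$$

Take $k=\max\{1,\min(\lfloor s/2\rfloor,\lfloor h/\ell\rfloor)\}$. Then $s/k\le\max\{3,2s\ell/h\}\le3\Gamma^{\rho+1}$. Both $\log(s/k)$ and $\log(\bar T/k)$ are thus $O_\rho(\log(\bar T/s))$. If $h\ge\ell$, the left side of (2) is $\ell$ and we are done. Otherwise $k=1$, and both $h$ and $\log s$ are $O_\rho((\bar C/N)\log(\bar T/s))$. Their sum is at least $\ell$.

*The case $B=1$.* Now the same matrix $A$ is used on every instance. Put $k=\lfloor s/2\rfloor$ and take $k$ disjoint groups of $\lfloor K/k\rfloor$ blocks. Each has $n_0\ge N/(2k)$ cells. We may assume $n_0\ge8$, since otherwise $\ell=O(1)$. Choose independent uniform cells $c_1,\dots,c_k$, one per group. Put $X=\sum_j\mathbf 1_{c_j}$ and $\mathcal D=(\text{seed},AX)$.

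Suppose $\mathcal D$ determines a subset $\mathcal L$ of these $kn_0$ cells that has expected density at most $\beta$ and contains each $c_j$ with probability at least $2/3$. Independence of the $c_j$ and data processing give
$$\frac1k\mathrm{Ent}(AX\mid\text{seed})\ge\frac1k\sum_jI(c_j;\mathcal D)\ge\frac23\log\frac1\beta-\log2.\tag{3}$$

We construct two such sets. For *probe* cells $q_1,\dots,q_r$ with $r\le k$, the data $\mathcal D$ determine the run on the admissible instance $\lambda(X-\frac1{2r}\sum_i\mathbf 1_{q_i})$. For large $\lambda$, a successful output selects a probe exactly when it is one of the $c_j$.

First let $\mathcal L$ consist of the cells that are selected when used as the only probe. Then (3) holds with $\beta=\delta+1/n_0$.

Next use $r=\min\{k,\lfloor n_0/8\rfloor\}$ independent probes, uniform on the $kn_0$ cells. Given $\mathcal D$, let $\pi$ be the probability that no probe is selected. Let $\pi(c)$ be this probability when a uniformly chosen probe is replaced by $c$. The centered conditional expectations of an indicator given the individual probes are orthogonal, so their variances sum to at most $1/4$. Hence the average of $(\pi(c)-\pi)^2$ over $c$ is at most $1/(4r)$, and
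$$\mathcal L=\{c:\pi-\pi(c)\ge1/4\}$$
has density at most $4/r$. Also $\mathbb E[\pi-\pi(c_j)]\ge1-2\delta-r/n_0\ge3/4$, which forces $\mathbb P\{c_j\in\mathcal L\}\ge2/3$. Thus (3) holds with $\beta=4/r$.

Finally, $\ell\le\min\{h,\log n_0\}+\log r+O(1)$. Adding the two instances of (3) and using (1) with $k\ge s/3$ completes the proof. $\square$

We may take $\bar C=b\bar T$, which gives $\bar T\log(\bar T/s)=\Omega(n_b\ell)$. Either $\bar T>n_b\ell$ or $\bar T/s\le\Gamma^2$, and in both cases $\bar T=\Omega(n_b\ell/\log\Gamma)$. Together with Proposition 3 and Fact A, this proves the lower bound in Theorem 1(b). Proposition 4 and Fact A prove the lower bound in Corollary 2.

## 5. Estimating active cells without finding them

In this section every block has a list of $p$ cells. A list may contain the baseline, which is a cell of effect zero that is never set. Put
$$n=Kp/b,\qquad\Lambda=\log(eKp/s),\qquad\Gamma_p=p+n/s.$$

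**Proposition 5.** *There is an absolute $\gamma_0$ with the following property. If $p^{1/20}\ge\gamma_0\Lambda$, $x\ge1$ and $0<\eta\le1$, then one batch of*
$$O\big(sp+n\chi x/\eta^2+n\Lambda/\log\Gamma_p\big)$$
*readings yields an estimate $\hat\theta$ such that, for every instance and every fixed set $F$ of at most $s$ cells,*
$$\mathbb P\{\|(\hat\theta-\theta)_F\|_1>\eta s\}\le e^{-sx}.$$
*Neither the design nor the estimator depends on $F$.*

Sections 5.1–5.5 treat $x\le24\Lambda$. Section 5.6 treats larger $x$.

### 5.1 Legal passes and the design

A *pass* assigns each cell to one of $R$ rows. The value of a row is the sum of its effects. A *table* is a stack of independent passes, identified with its zero-one matrix. Rows are *measured at proxies* $v_r$ if their errors satisfy
$$\mathbb E\Big[\exp\Big(\sum_r\beta_r\xi_r\Big)\,\Big|\,\text{past, plan}\Big]\le\exp\Big(\frac12\sum_rv_r\beta_r^2\Big)\quad\text{for all }\beta.\tag{4}$$

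**Lemma 6.** *For $R_*\ge n$ there is a random pass with $R\in[R_*,5R_*]$ rows such that, given the rows of any other cells, a cell falls in a specified row with probability at most $2/R$. Every realization can be measured at proxy $v$ with at most $2R+20n\sigma^2/v$ readings, and (4) holds jointly over all passes of a batch.*

*Proof.* Let $J=\lceil4n\rceil$. Choose uniformly among assignments of cells to $J$ groups in which each group has at most $b$ cells, all from distinct blocks. However the other cells are placed, at most $n$ groups are full and fewer than $p\le n$ contain the block of a given cell. Such assignments therefore exist, and each cell is conditionally uniform over at least $J/2$ groups.

Let $P\ge1$ be the least power of two with $JP\ge R_*$. Give each cell an independent uniform index in $[P]$. A row is a group together with an index.

For each group and each row of a $P\times P$ Hadamard matrix, query the cells whose index has sign $+1$, query those with sign $-1$, and subtract. Both queries are legal and $\mu_0$ cancels. Average $q=\lceil2\sigma^2/(Pv)\rceil$ repetitions and invert the matrix. This uses $2JPq$ readings. The squared coefficients of the physical errors in $\sum\beta_r\xi_r$ sum to $2\|\beta\|_2^2/(Pq)$, so successive conditioning gives (4). $\square$

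A table of $d$ passes is *expanding* if every set of $f\le2s$ cells touches at least $3df/4$ rows. Such a table satisfies $\|Av\|_1\ge d\|v\|_1/2$ for all $2s$-sparse $v$ [6, Theorem 1].

**Lemma 7.** *A table of $d\ge4$ passes on $N'$ cells is expanding with probability at least $2/3$ if $(eN'/(2s))(64s/R)^{d/4}\le1/4$. Suppose $A$ is expanding and $Y=A\alpha+g$, where $\alpha$ is $k$-sparse and $k\le s$. Then a $k$-sparse minimizer $\hat\alpha$ of $\|Y-A\hat\alpha\|_{[2dk]}$ satisfies $\|\hat\alpha-\alpha\|_1\le4\|g\|_{[2dk]}/d$.*

*Proof.* If a set of $f$ cells fails to expand, more than $df/4$ of its placements land in a row that it already occupies. A union bound gives probability at most
$$\binom{N'}f2^{df}(2f/R)^{df/4}\le\big[(eN'/f)(32f/R)^{d/4}\big]^f\le4^{-f},$$
since the bracket is nondecreasing in $f$. For the second claim, $A(\hat\alpha-\alpha)$ has at most $2dk$ nonzero entries, so its $\ell_1$ norm is at most $2\|g\|_{[2dk]}$. $\square$

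Set
$$y=p^{1/20},\qquad\tau=\tfrac1{20}\log\Gamma_p,\qquad d=\lceil\gamma_1(x+\Lambda/\tau)\rceil.$$
The absolute constants are fixed in the order $\gamma_2,\gamma_4,\gamma_1,\gamma_3,\gamma_0$. Choosing $\gamma_0$ last makes $y$ exceed any required multiple of $\Lambda$, $x$ and $d$. In particular, $\tau\ge1$ and $d\le y\le e^\tau\le y\Gamma_p/p$.

Measure effects in units of $\eta\sqrt{d/x}/\gamma_3$. The physical proxy becomes $\sigma^2=\gamma_3^2\chi x/(\eta^2d)$, and it suffices to bound the error on $F$ by $Cs\sqrt{x/d}$. The batch has four independently drawn parts.

1. **Screen.** Each block draws $p'=\lceil y^6\rceil$ of its cells independently and uniformly. For each $j\le p'$, the $K$ cells drawn $j$th are measured by an expanding table with $d_0=\lceil4\Lambda+8\rceil$ passes, $R_*=\max\{K/b,200s\}$ and proxy $v_0=y^{-13}/64$.
2. **Forest table.** It has two passes, $R_*=\max\{n,\gamma_2sp\}$ and proxy $1/d$.
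3. **Main table.** It has $d$ passes, $R_*=\max\{n,sp/d\}$ and proxy $1$.
4. **Correction table.** It is distributed as the main table, conditioned to be expanding.

Write $R_0$, $R_1$ and $R$ for the rows per pass in the screen, the forest table and the last two tables. Then $s\Gamma_p/(2d)\le R\le5s\Gamma_p$. Lemma 7 applies in parts 1 and 4 because $64s/R_0\le e^{-1}$, $64s/R\le e^{-\tau}$ and $d\tau\ge\gamma_1(\tau+\Lambda)$.

There are $O(sp+nd)$ rows in all. For a screen pass, the quantity $n$ in Lemma 6 is replaced by $K/b=n/y^{20}$. The terms $20n\sigma^2/v$ therefore sum to $O(nd\sigma^2)=O(n\chi x/\eta^2)$. This gives the cost in Proposition 5.

### 5.2 Screening for dense blocks

Apply the decoder of Lemma 7 with $k=s$ to each screen table. Let $W$ be the set of blocks whose $p'$ estimates have absolute sum greater than $p'y^{-5}$.

Put $k_0=2d_0sp'$. There are at most $(eR_0/s)^{k_0}\le e^{k_0y/4}$ signed choices of $k_0$ screen rows. By (4), each signed error sum exceeds $k_0\sqrt{v_0y}$ with probability at most $e^{-k_0y/2}$. Except with probability $e^{-sy/2}$, the total absolute error of all screen estimates is thus at most $4k_0\sqrt{v_0y}/d_0=sp'y^{-6}$. On this event $|W\setminus S|\le s/y$, and the sampled effects in $S\setminus W$ have absolute sum at most $2sp'y^{-5}$.

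For a fixed $S'\subseteq S$, let $X$ be the sum of $\min\{1,|\theta_c|\}$ over its samples. Independence gives $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $\mathbb EX\le2X+2sy$ for all $S'$, except with probability $2^se^{-sy}$. Take $S'=S\setminus W$ and multiply by $p/p'$. Except with probability $2e^{-sy/2}$, we obtain
$$|W\setminus S|\le s/y,\qquad\sum_{c\text{ outside }W}\min\{1,|\theta_c|\}\le6spy^{-5}.\tag{5}$$

The family of sets satisfying (5) is determined by the instance and has at most $2^s(eKy/s)^{s/y}\le e^{2s}$ members. We analyze the rest of the estimator for each fixed $W$ in this family and then take a union bound. This accommodates noise that depends on the whole plan.

### 5.3 Solving the screened blocks on a forest

View each cell of a block in $W$ as an edge joining its two forest rows. The resulting bipartite multigraph has at most $M=2sp$ edges. For an integer $t\ge2$, let $f_t$ count the edges in components that contain a cycle or have at least $t$ edges. These edges span at most $f_t(1+1/t)$ vertices. By Lemma 6,
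$$\mathbb P\{f_t=f\}\le\Big(\frac{eM}f\Big)^f\Big(\frac{2eR_1}f\Big)^{f(1+1/t)}\Big(\frac{3f}{R_1}\Big)^{2f}\le\Big[C\Big(\frac M{R_1}\Big)^{1/2}\Big(\frac Mf\Big)^{1/t}\Big]^f.$$
For $f\ge Me^{-t}$ and large $\gamma_2$, this is at most $e^{-f}$. Put $t_*=\lceil\log p\rceil=O(\log y)$. Except with probability $e^{-sy/2}$,
$$f_t\le Me^{-t}+sy\qquad(2\le t\le t_*).$$
Fix a forest layout with this property. Call a cell *solved* if its component is a tree with fewer than $t_*$ edges, and let $t_c$ be that number of edges. At most $2s+sy$ cells of $W$ are unsolved, and
$$\sum_{c\text{ solved}}e^{t_c/2}\le CM+Csy\sqrt p\le Csp.\tag{6}$$

For a solved cell $c$, delete its edge and take the part of the tree containing its first-pass endpoint. Let $z_c$ be the sum of the measured first-pass rows in that part, minus the sum of its measured second-pass rows. Every other cell of $W$ cancels. Set $z_c=0$ for all remaining cells.

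It remains to estimate $u=\theta-z$. Write $u=a+\phi$, where $a$ is the value of $u$ in the absence of noise. For solved $c$, $\phi_c$ is a signed sum of at most $t_c$ row errors from its tree. Otherwise $\phi_c=0$. The vector $a$ is now fixed, and a cell outside $W$ contributes to $a_c$ for at most $2t_*$ solved cells, counted with multiplicity. With $\omega_c=\min\{1,|a_c|\}$, (5) gives
$$\sum_c\omega_c\le2s+sy+(1+2t_*)\,6spy^{-5}\le spy^{-4}.\tag{7}$$

### 5.4 Interference on a small set of rows

Consider a table distributed as the main table. Fix a set $F$ of cells, condition on their rows, and fix a set $I$ of at most $ds$ rows. A *hit* is a pair $(c,r)$ such that $c\notin F$ lies in $r\in I$. A hit of a solved cell is *lone* if no other hit comes from its tree, and *repeated* otherwise. For $r\in I$ define
$$g_r=\xi_r+\sum_{c:\,(c,r)\text{ lone}}\phi_c,\qquad Z_r=\sum_{c:\,(c,r)\text{ hit}}\omega_c+\#\{\text{repeated hits in }r\}.$$
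Thus $g_r$ collects the tractable noise in a row and $Z_r$ measures the remaining interference. Put
$$\Psi_I=\sum_{r\in I}\big[\tau Z_r+(|g_r|-\tau)_+\big]+\sum_{(c,r)\text{ lone}}(|\phi_c|-2\tau)_+.$$

**Lemma 8.** *For $\beta\in[-1,1]^I$, $\mathbb E\exp(\sum_r\beta_rg_r)\le e^{C\|\beta\|_2^2}$. Also $\mathbb Ee^{\Psi_I/4}\le e^{Cs}$. The constants do not depend on $\gamma_1$.*

*Proof.* By Lemma 6, any $j$ specified pairs are all hits with probability at most $(2/R)^j$. Expanding the product gives, for fixed $\lambda_{cr}\ge0$,
$$\mathbb E\prod_{\text{hits}}(1+\lambda_{cr})\le\exp\Big(\frac2R\sum_{c,\ r\in I}\lambda_{cr}\Big).\tag{8}$$

Lone hits use disjoint forest rows. By (4), the conditional expectation of $\exp(\sum\beta_rg_r)$ given the plan is at most
$$e^{\|\beta\|_2^2/2}\prod_{\text{lone}}e^{\beta_r^2t_c/(2d)}\le e^{\|\beta\|_2^2/2}\prod_{\text{lone}}\big(1+\beta_r^2e^{t_c/2}/d\big).$$
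Now (6), (8) and $dR\ge sp$ prove the first claim.

For the second, split $\Psi_I$ into its four sums. By Hölder's inequality it suffices to bound the expected exponential of each by $e^{Cs}$. We use $2|I|/R\le4y^2/\Gamma_p$.

*The weights $\omega_c$.* Since $e^{\tau\omega_c}\le1+e^\tau\omega_c$, (7) and (8) give an exponent of at most $(4y^2/\Gamma_p)e^\tau spy^{-4}\le s$.

*Repeated hits.* A tree $Q$ contributes a factor of at most $1+\sum_Ee^{\tau|E|}$, where $E$ ranges over sets of at least two of its hits. Put $\mu_Q=2e^\tau|Q||I|/R$, with $|Q|$ the number of edges. Then $\mu_Q\le4y^{-16}$ and $\sum_Q\mu_Q\le8sy^3$. Expanding the product over trees bounds its expectation by
$$\prod_Q\Big(1+\sum_{j\ge2}\mu_Q^j/j!\Big)\le\exp\Big(\sum_Q\mu_Q^2\Big)\le e^s.$$

*Large $g_r$.* Use $e^{(|g|-\tau)_+}\le1+e^{-\tau}(e^g+e^{-g})$, expand, and apply the first claim to each term. The result is at most $(1+2e^{C-\tau})^{ds}\le e^{Cs}$.

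*Large $\phi_c$.* The same expansion and (4) give the conditional bound $\prod_{\text{lone}}(1+2e^{-2\tau}e^{t_c/2})$. By (6) and (8), its expectation is at most $\exp(Cy^2e^{-2\tau}sp/\Gamma_p)\le e^{Cs}$. $\square$

The lemma holds for every noise law satisfying (4). With $F=\emptyset$ it therefore applies to the correction table, up to the factor $3/2$ lost by conditioning on expansion.

### 5.5 Medians, a sparse correction, and clipped means

Let $A$ be the main table. For a cell $c$ and a pass $j$, let $Y_{cj}$ be the measured value of the row of $c$, minus the corresponding entry of $Az$.

Given $F$ with $|F|\le s$, let $I$ consist of the rows containing exactly one cell of $F$. For $c\in F$, set $(g_{cj},Z_{cj})=(g_r,Z_r)$ if its row $r$ in pass $j$ lies in $I$, and $(0,1)$ otherwise. When $Z_{cj}<1$, the row has no repeated hit and each of its hits $c'$ has $|a_{c'}|=\omega_{c'}$. Hence
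$$Z_{cj}<1\quad\Longrightarrow\quad|Y_{cj}-u_c-g_{cj}|\le Z_{cj}.\tag{9}$$

Put $\psi_{cj}=\tau Z_{cj}+(|g_{cj}|-\tau)_+$ and $\psi(F)=\sum_{c\in F}\sum_j\psi_{cj}$. The number of pairs $(c,j)$ whose row is outside $I$ is at most twice the number of placements into a row already occupied by $F$. The latter is dominated by $\mathrm{Bin}(ds,2s/R)$, and $ds(2s/R)e^\tau\le s$. Lemma 8 and Cauchy–Schwarz give
$$\mathbb Ee^{\psi(F)/8}\le e^{Cs}.\tag{10}$$

**Few medians are far from the truth.** Let $\tilde u_c$ be a median of $Y_{c1},\dots,Y_{cd}$. Call $c$ *exceptional* if $|\tilde u_c-u_c|>3\tau$. Set
$$k=\lfloor\gamma_4sx/(d\tau)\rfloor,\qquad\gamma_1\ge\max\{64,2\gamma_4\}.$$
Then $k\le s/2$ and $s/(k+1)\le d\tau\le e^{2\tau}$.

By (9), $|Y_{cj}-u_c|>3\tau$ implies $\psi_{cj}\ge\tau$. A set $F'$ of $k+1$ exceptional cells therefore has $\psi(F')\ge(k+1)d\tau/2$. The number of sets of this size is at most $e^{(k+1)(\Lambda+2\tau)}\le e^{(k+1)d\tau/32}$. By (10), more than $k$ cells are exceptional with probability at most $e^{Cs-\gamma_4sx/32}\le e^{-6sx}$, for large $\gamma_4$.

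**The exceptions can be corrected.** Let $z'_c=\tilde u_c$ if $|\tilde u_c|>8\tau$, and $z'_c=0$ otherwise. Define $u'_c=u_c-z'_c$ on nonexceptional cells. On exceptional cells, let $u'_c$ be $u_c$ clipped to $[-5\tau,5\tau]$. Then $\alpha=u-z'-u'$ is supported on the exceptional cells.

For every cell, $|u'_c|\le11\tau$, and $u'_c=u_c$ whenever $|u_c|\le5\tau$. Consequently
$$|u'_c-\phi_c|\le C\tau\omega_c+C(|\phi_c|-2\tau)_+.\tag{11}$$
Indeed, if $\omega_c<1$ and $|\phi_c|\le4\tau$, the left side equals $\omega_c$. Otherwise the bound $11\tau+|\phi_c|$ suffices.

Let $A'$ be the correction table, with errors $\xi$, and suppose $k\ge1$. For a set $I'$ of $2dk$ of its rows, define hits with $F=\emptyset$. Use $|u'_c|\le11\tau$ on repeated hits and (11) on all other hits. This gives
$$\sum_{r\in I'}|(A'u'+\xi)_r|\le2dk\tau+C\Psi_{I'}.$$
There are at most $(eR/(2k))^{2dk}\le e^{Cdk\tau}\le e^{Csx}$ such sets. By Lemma 8, $\|A'u'+\xi\|_{[2dk]}\le Csx$ except with probability $e^{-6sx}$.

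Subtracting $A'(z+z')$ from the correction data leaves $A'\alpha+(A'u'+\xi)$. The decoder of Lemma 7 returns $\hat\alpha$ with $\|\hat\alpha-\alpha\|_1\le Csx/d$. If $k=0$, take $\hat\alpha=0$. In either case, $\bar u=z'+\hat\alpha$ satisfies
$$|\bar u_c-u_c|\le11\tau+|\hat\alpha_c-\alpha_c|.$$

**Averaging gives the final precision.** Clip each $Y_{cj}$ to $[\bar u_c-13\tau,\bar u_c+13\tau]$. Let $\hat u_c$ be the mean of these $d$ values, and set $\hat\theta=z+\hat u$.

Moving the center by at most $|\hat\alpha_c-\alpha_c|$ brings it within $11\tau$ of $u_c$, and changes each clipped value by at most the same amount. Relative to $u_c$, the moved interval contains $[-2\tau,2\tau]$ and lies in $[-24\tau,24\tau]$. For $c\in F$, the value of $Y_{cj}-u_c$ clipped to it differs from $g_{cj}$ by at most $25\psi_{cj}$. If $Z_{cj}<1$, this follows from (9), since clipping is a contraction. If $Z_{cj}\ge1$, it follows from the bound $24\tau+|g_{cj}|$. Thus
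$$\|(\hat\theta-\theta)_F\|_1\le\|\hat\alpha-\alpha\|_1+\frac{25}d\psi(F)+\frac1d\sum_{c\in F}\Big|\sum_jg_{cj}\Big|.$$

By (10), $\psi(F)\le Csx$ except with probability $e^{-6sx}$. For the last sum, apply Lemma 8 with $\beta_r=\pm\sqrt{x/d}$, for each of the at most $2^s$ choices of signs on $F$. The sum is then at most $Cs\sqrt{xd}$, except with probability $e^{-6sx}$. Since $x\le d$, the total error is at most $Cs\sqrt{x/d}$, as required.

Five events were excluded for each $W$. The total failure probability is at most $2e^{-sy/2}+5e^{2s}e^{-6sx}\le e^{-sx}$.

### 5.6 Arbitrarily high confidence

Suppose $x>24\Lambda$, and return to the units of Section 2. Repeating the design would multiply the term $sp$. We instead extract one layout that works for all supports and measure it more precisely.

Take the preceding design with sparsity $s'=\min\{2s,K\}$, tolerance $\eta=1$ and exponent $x_0=12\Lambda\le24\log(eKp/s')$. Let $G$ be the matrix of all its rows, each divided by the square root of its proxy. Our analysis used only (4), so it applies to the data $G\theta$ plus independent standard Gaussian errors.

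Fix a set $D$ of $s'$ blocks and a set $F$ of $s$ of their cells. Call a realization of the design bad for $(D,F)$ if some $v$ supported on $D$ has $\|v_F\|_1>2s'$ and $\|Gv\|_2^2\le s'x_0$. In that case no estimate succeeds for both $\theta$ and $\theta+v$. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [12] shows that the two conditional failure probabilities sum to at least $\frac12e^{-s'x_0/2}$.

Draw $\theta$ uniformly from a cube on the cells of $D$, and let its side grow. Translation by $v$ becomes negligible in total variation, so each bad realization fails with probability at least $\frac14e^{-s'x_0/2}-o(1)$. There are finitely many realizations, and the overall failure probability is at most $e^{-s'x_0}$. Hence the design is bad for $(D,F)$ with probability at most $4e^{-s'x_0/2}$.

There are at most $e^{4s\Lambda}$ choices of $D$, $F$ and signs on $F$. Some realization is therefore bad for no pair. By homogeneity, it satisfies
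$$\|v\|_{[s]}\le2\sqrt{s'/x_0}\,\|Gv\|_2\quad\text{for every $v$ supported on $s'$ blocks}.\tag{12}$$

Fix this realization and measure it with all proxies multiplied by $\kappa=\eta^2x_0/(128x)$. By Lemma 6, the cost is $O(sp+nx_0+n\chi x_0/\kappa)=O(sp+n\chi x/\eta^2)$.

By (12), the least-squares fit $\theta^D$ on any $s'$ blocks is unique. Moreover, a sign vector $w$ on $s$ of their cells has
$$w^\top(G_D^\top G_D)^{-1}w=\sup_v\frac{\langle w,v\rangle^2}{\|G_Dv\|_2^2}\le\frac{8s}{x_0}.$$
If $D\supseteq S$, (4) gives $\mathbb P\{\langle w,\theta^D-\theta\rangle>\eta s/2\}\le e^{-2sx}$. Except with probability $e^{-sx}$, we thus have $\|\theta^D-\theta\|_{[s]}\le\eta s/2$ for all such $D$.

Choose a set $S'$ of $s$ blocks and a vector $\hat\theta$ supported on it such that $\|\theta^D-\hat\theta\|_{[s]}\le\eta s/2$ for all $D\supseteq S'$. Return zero if no such pair exists. On the preceding event, $(S,\theta)$ qualifies. Taking $D\supseteq S\cup S'$ gives $\|\hat\theta-\theta\|_{[s]}\le\eta s$. This completes the proof of Proposition 5. $\square$

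## 6. From estimates to a decision

### 6.1 Merging blocks

We now prove Theorem 1(a). Labels chosen in inactive blocks cause no loss, which lets us replace $\log(eK/s)$ by $\ell$.

Put $w=\max\{1,\min(b,\lfloor\delta K/s^2\rfloor)\}$. Randomly permute the blocks and cut them into $K'=\lceil K/w\rceil$ classes of size at most $w$. Give all members of a class the same label in every query and in the output. Two active blocks share a class with total probability at most $\delta/2$. If none do, we obtain an instance with the same loss, $K'$ blocks and capacity $b'=\lfloor b/w\rfloor$. It satisfies $s,b'\le K'$ and $K/b\le K'/b'\le4K/b$.

If $w=b$, then $b'=1$, and Fact A at confidence $\delta/2$ uses $O(n_b\chi U_B)$ readings. Otherwise $K'\le\min\{K,4s^2/\delta\}$, so $\log(eK'/s)\le2\ell$. If in addition $m$ is below an absolute constant, then $\ell=O(1)$ and $K'=O(s)$. Fact A then uses $O(sm+n_b\chi U_B)$ readings. We may therefore assume that $\log(eK'/s)\le2\ell$ and that $m$ is large.

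### 6.2 Shrinking the lists

We use a variant of the rank schedule of [1]. Let $x_1=\max\{2,U_B\}$ and $x_{j+1}=\min\{H,e^{x_j}\}$, stopping at the first index $J$ with $x_J\ge H$. Induction gives $x_j\ge L_{B-j}(H)$, so $J\le B$. Also $x_j\ge\max\{2^{j-1},h/s\}$. Set
$$p_0=m+1,\qquad p_j=\lceil(m+1)/x_{j+1}^4\rceil\quad(1\le j<J),\qquad p_J=1.$$
Then $\log(p_{j-1}/p_j)\le4x_j$.

Start with all labels, including baseline. In batch $j$, apply Proposition 5 to the current lists with $x=5x_j+j+2$ and $\eta=2^{-j-1}$. Keep the $p_j$ labels with the largest estimates in each block, and output the final survivors. The proposition applies because $p_{j-1}\ge m/H^4$, while $\Lambda\le2\ell+\log p_{j-1}$ and $\ell\le m^{1/21}$.

*Accuracy.* Condition on the history before batch $j$. A *transversal* picks one listed cell in each active block. Let $F^*$ be a transversal of true maximizers of the current lists. A discarded maximizer has an estimate no larger than that of any kept label in its block. For every transversal $F$ of the kept lists, the total best listed value therefore drops by at most
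$$\|(\hat\theta-\theta)_{F^*}\|_1+\|(\hat\theta-\theta)_F\|_1.$$

If the drop exceeds $2^{-j}s$, then either $F^*$ has error above $\eta s$ or all $p_j^s$ kept transversals do. The expected number of current transversals with such an error is at most $p_{j-1}^se^{-sx}$. By Markov's inequality, the drop exceeds $2^{-j}s$ with probability at most
$$\big(1+(p_{j-1}/p_j)^s\big)e^{-sx}\le2\delta e^{-j-2}.$$
These probabilities sum to less than $\delta/2$. The drops sum to the final loss, which is thus at most $s=\varepsilon$ outside the excluded events.

*Cost.* For $p=p_{j-1}\ge\sqrt m$ we have $\Gamma_p\ge(p/m)\Gamma\ge\sqrt\Gamma$. Hence $\Lambda/\log\Gamma_p\le1+4\ell/\log\Gamma$, and batch $j$ costs
$$O\left(\frac{p_{j-1}}m\Big(sm+n_b\chi4^jx_j+\frac{n_b\ell}{\log\Gamma}\Big)\right).$$
The first batch costs $O(\mathcal T_B)$. For $j\ge2$ we have $p_{j-1}/m=O(x_j^{-4})$, and $\sum_j4^jx_j^{-3}=O(1)$. This completes the proof of Theorem 1. $\square$

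### 6.3 Choosing the working width

It remains to prove the upper bound in Corollary 2. For a width $w\le b$, put
$$\Gamma(w)=m+\frac N{ws},\qquad V(w)=\frac\ell{\log\Gamma(w)},\qquad\mathcal T(w)=sm+\frac Nw\big(\chi U_B+V(w)\big).$$
Theorem 1(a) gives an algorithm of width $w$ with at most $\gamma\mathcal T(w)$ readings, for an absolute $\gamma$. Assume $\bar T\ge2\gamma\mathcal T(b)$, and take the least $w$ with $\gamma\mathcal T(w)\le\bar T$.

If $w=1$, then $sm\le N$ and $V(1)=O(1)$, so the algorithm uses $O(N\chi U_B)$ settings. Otherwise, minimality gives
$$\bar T\le\frac{2\gamma N}{w-1}\big(\chi U_B+V(w-1)\big).$$
The setting count is then at most $w\bar T=O(N(\chi U_B+V(w-1)))$. If $V(w-1)>\chi U_B$, the same display gives $\bar T/s=O(\Gamma(w-1)^2)$. Hence $V(w-1)=O(\ell/\log(\bar T/s))$, as required. $\square$

## 7. Discussion

Wherever Theorem 1(b) applies, feedback lowers only the noise term. Once the count of unknowns or the separation term dominates, further batches leave the reading order unchanged, although they may still save settings.

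Three limitations remain. We assume $m\ge\ell^{21}$ and have not optimized the exponent. For $B\ge2$ with $s/h$ superpolynomial in $\Gamma$, the upper bound holds and its first two terms are necessary, but we do not know whether feedback can reduce the third. Finally, our algorithm searches over layouts and supports, so it does not settle the polynomial-time question raised in [1].
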